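# Horn Non-Clausal DAGs and their Worst-Case Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The Horn non-clausal (Horn-NC) formulas of Imaz define exactly the Horn functions, and can be exponentially shorter than Horn clausal formulas. We compare them instead with unrestricted non-clausal (NC) formulas, and ask how much space the Horn pattern wastes. Throughout, $W_n=\binom{n}{\lfloor n/2\rfloor}$ and no auxiliary propositions are allowed.

We first prove that, when formulas are stored as directed acyclic graphs (DAGs), every Horn function of $n$ propositions has a Horn-NC formula with $(1+o(1))W_n/n$ arcs. Almost every Horn function needs more than $W_n/n$ arcs in any NC DAG. So for DAGs the Horn pattern is asymptotically free, both in the worst case and for almost all Horn functions.

Secondly, our formulas compute closures in one traversal. Hence all $n$ outputs of any closure operator on $n$ points are computed together by a monotone circuit with $(1+o(1))W_n/n$ binary gates, which is the worst-case cost of a single monotone function.

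Finally, we show that in the worst case clausal formulas need $(1+o(1))nW_n/2$ literals, and programs with one tree-shaped rule per head need size $\Theta(W_n)$. For general Horn-NC trees our bounds leave a factor $\log n$ open.

**Field:** *Knowledge Representation and Boolean Circuit Complexity.*

## 1 Introduction

Non-clausal formulas save space by nesting connectives and, when stored as DAGs, by sharing sub-formulas. Their satisfiability problem is NP-complete. Horn clausal formulas have the opposite profile: reasoning with them is easy, but they can be very long.

Imaz [7] combined the two by requiring that each disjunction have at most one disjunct containing positive literals. The resulting class $\mathbb{H_{NC}}$ has polynomial satisfiability and linear recognition, defines exactly the Horn functions, and is strictly more succinct than the Horn class.

This measures what is gained over clauses. It leaves open what is lost against unrestricted formulas. We therefore ask:

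> *How large must a Horn-NC formula for a Horn function of $n$ propositions be, and would dropping the Horn pattern make it smaller?*

There are two reasons to expect a loss. Below its positive literals, a Horn-NC formula can only perform monotone computations, and these are sometimes exponentially longer than general ones. Moreover, it has $n$ possible heads, each with its own monotone body. Applying the optimal bound for monotone functions [2] to each body gives size $O(W_n)$, while counting only forces $W_n/n$. We close this gap for DAGs, a representation that [7] explicitly admits.

Firstly, we prove that every Horn function has a Horn-NC DAG of size

$$\Bigl(1+O\Bigl(\frac{\log^2 n}{\sqrt n}\Bigr)\Bigr)\frac{W_n}{n}\;\sim\;\sqrt{\frac2\pi}\,\frac{2^n}{n^{3/2}},$$

and that almost every Horn function needs size above $W_n/n$ in any NC DAG.

Secondly, our formulas are *direct*: one traversal returns all propositions entailed by a given set of facts. Directness of non-clausal implication systems was raised in [7]. It too is asymptotically free in the worst case.

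Thirdly, we show that sharing between different heads is indispensable, so the result cannot be obtained by treating the heads one at a time. The table collects the worst-case sizes. The first row counts literals and the others count arcs.

| Representation of Horn functions | Worst-case size |
|---|---|
| Horn clausal formula | $(1+o(1))\,nW_n/2$ |
| One rule per head, as a tree | $\Theta(W_n)$ |
| Horn-NC tree | $\Omega(W_n/\log n)$ and $O(W_n)$ |
| One rule per head, as a DAG with no sharing between heads | $\Omega(W_n\log n/n)$ |
| **Horn-NC DAG, direct or not** | $(1+o(1))\,W_n/n$ |
| **Unrestricted NC DAG** | $(1+o(1))\,W_n/n$ |

The construction cuts a Horn function into many smaller Horn functions, called pages, and stores each in compressed form. A decoder for every page would be too expensive. We therefore colour the pages so that a typical input consults at most one page of each colour, and all pages of one colour share a decoder.

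Section 2 fixes notation. Section 3 states and proves the main results. Section 4 treats the other representations and individual functions. Sections 5 and 6 discuss related and future work, and Section 7 concludes.

## 2 Background, Notation and Terminology

Let $V$ be a set of $n$ propositions. An interpretation is identified with the set $X\subseteq V$ of its true propositions. Logarithms are binary, and $n$ is assumed large wherever needed. By Stirling's formula,

$$W_n=(1+O(1/n))\,2^n\sqrt{2/(\pi n)}.$$

**Definition 2.1.** An *NC formula* is built from literals and the constants **T**, **F** by negation, conjunctions $\{\wedge\ \varphi_1\dots\varphi_k\}$ and disjunctions $(\vee\ \varphi_1\dots\varphi_k)$. It is stored as a DAG, and its *size* is the number of arcs. It is a *tree* if no internal node is shared. Empty conjunctions and disjunctions mean **T** and **F**, respectively.

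**Definition 2.2** ([7])**.** A formula without the connective $\neg$ is *negative* if it has no positive literal. It is *Horn-NC* (HNC) if each of its disjunctions has at most one non-negative disjunct.

**Remark.** Imaz calls these formulas Horn-NNF and also admits their De Morgan variants in $\mathbb{H_{NC}}$. Our upper bounds do not need the variants, and our lower bounds for HNC formulas also hold for them. Constants can be eliminated from non-constant formulas without increasing size.

A negative formula computes an *antitone* function: if it is true on $X$, it is true on every subset of $X$. Conversely, an antitone function $g$ on a set $Q$ of $m$ propositions has the negative formula

$$\bigvee_{\rho\,:\,g(\rho)=1}\ \bigwedge_{y\in Q\setminus\rho}\overline y,\qquad\text{of size at most }(m+1)2^m. \tag{1}$$

A *monotone circuit* uses only $\wedge$, $\vee$ and constants. Feeding negative formulas into it yields negative formulas.

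**Definition 2.3.** A *Horn function* is a family $F\subseteq2^V$ closed under pairwise intersection. Its members are its *models*. The *closure* $\langle X\rangle$ is the intersection of the models containing $X$, or $V$ if there is none.

These families are exactly the model sets of Horn formulas [20], and of HNC formulas [7]. Every closure operator on $V$ has the form $X\mapsto\langle X\rangle$.

**Definition 2.4** (cf. [8])**.** A *witness* of a model $Y$ is a proposition $x\notin Y$ that belongs to every model strictly containing $Y$. A model is *characteristic* if it has a witness or equals $V$.

**Example 2.5.** Let $V=\{A,B,C\}$ and $F=\{\emptyset,\{A\},\{B\},V\}$. Then $C$ is a witness of both $\{A\}$ and $\{B\}$. The only model that is not characteristic is $\emptyset$. □

We use three standard facts.

- **Hoeffding's bound.** At most $2^{m+1}e^{-2u^2/m}$ subsets of an $m$-set have cardinality differing from $m/2$ by more than $u$.
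- **Simulation** [16]. A fixed multitape Turing machine running in time $T$ on inputs of a given length is simulated by a Boolean circuit of size $O(T\log T)$.
- **Descriptions.** NC DAGs have prefix-free descriptions of length $(S+O(1))(\log(S+n)+O(1))$, where $S$ is the size. For trees, $O((S+1)\log n)$ bits suffice.

For the last fact, write down $S$ and traverse the DAG depth first. Each arc takes $O(1)$ bits, plus the name of its target if that target is a leaf or has already been visited.

## 3 The Size of Horn-NC DAGs

### 3.1 Flat and Direct Formulas

**Definition 3.1.** A *flat formula* has the form

$$\{\wedge\ \ \nu_0\ \ (\vee\ x_1\ \nu_{x_1})\ \dots\ (\vee\ x_n\ \nu_{x_n})\},$$

where $V=\{x_1,\dots,x_n\}$ and all the $\nu$'s are negative.

A flat formula is HNC. It is a logic program with one constraint and with one rule $\neg\nu_x\to x$ for each head $x$.

**Definition 3.2.** A flat formula is *direct for $F$* if:

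- for all $x$ and $X$, $\nu_x$ is true on $X$ iff $x\notin\langle X\rangle$;
- $\nu_0$ is **T** when $V\in F$, and $(\vee\ \overline x_1\dots\overline x_n)$ otherwise.

**Proposition 3.3.** *The models of a formula that is direct for $F$ are the members of $F$.*

*Proof.* A set $X$ satisfies the $n$ rules iff $\langle X\rangle=X$. For $X\ne V$ this is equivalent to $X\in F$, and $\nu_0$ is true. For $X=V$ the rules hold and $\nu_0$ gives the correct value. ∎

**Example 3.4.** For Example 2.5 one may take $\nu_A=\{\wedge\ \overline A\ \overline C\}$, $\nu_B=\{\wedge\ \overline B\ \overline C\}$ and $\nu_C=(\vee\ \nu_A\ \nu_B)$. With sharing, $\nu_C$ costs only two more arcs. □

### 3.2 Relating Horn-NC Size to NC Size

**Theorem 3.5.** *Every Horn function of $n$ propositions has a direct formula whose DAG has size at most*

$$\Bigl(1+O\Bigl(\frac{\log^2n}{\sqrt n}\Bigr)\Bigr)\frac{W_n}{n}.$$

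*Proof.* See Subsection 3.3. ∎

The matching lower bound is Shannon's counting argument [17].

**Proposition 3.6.** *The fraction of Horn functions of $n$ propositions that have an NC DAG of size at most $W_n/n$ tends to $0$.*

*Proof.* Take all sets of cardinality below $\lfloor n/2\rfloor$ and any family of sets of cardinality $\lfloor n/2\rfloor$. This gives $2^{W_n}$ Horn functions.

If $S\le W_n/n$, then $\log(S+n)\le n-\frac32\log n+O(1)$. So a DAG of size $S$ has a description of at most $W_n-(W_n/n)\log n$ bits. There are $o(2^{W_n})$ such descriptions. ∎

**Corollary 3.7.** *For HNC DAGs and for unrestricted NC DAGs alike, the worst-case size of a Horn function is $(1+o(1))W_n/n$. For almost every Horn function, the two minimum sizes have ratio $1+o(1)$.*

**Corollary 3.8.** *Every closure operator on $n$ points is computed by a monotone circuit with $n$ outputs and at most $(1+o(1))W_n/n$ binary gates.*

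*Proof.* In the joint DAG of the $\nu_x$, exchange $\wedge$ with $\vee$ and **T** with **F**, and replace each $\overline y$ by $y$. The output for $x$ now decides whether $x\in\langle X\rangle$. A node with $k\ge1$ arcs requires $k-1$ binary gates. ∎

**Remark.** The corollary fails for arbitrary monotone maps $2^V\to2^V$. There are at least $2^{nW_n}$ of them, so by counting some need $\Omega(W_n)$ gates.

### 3.3 Formal Proofs

We prove in turn a Sperner-type bound (Lemma 3.9), a coding lemma (Lemma 3.10), its monotone version (Lemma 3.11), and Theorem 3.5.

In the three lemmas, $Q$ is a set of $m$ propositions with $m$ large. Put $w=\sqrt{2m\ln m}$. The *band* consists of the sets $X\subseteq Q$ with $\bigl||X|-m/2\bigr|\le w$. At most $2^{m+1}/m^4$ sets lie outside it, and $Q$ is one of them.

**Lemma 3.9.** *Let $0\le t\le m/10$, and let $\mathcal L$ be a family inside the band. Suppose that each $X\in\mathcal L$ has a proposition $x_X\notin X$ such that at most $t$ members of $\mathcal L$ strictly contain $X$ and omit $x_X$. Then*

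$$|\mathcal L|\le\Bigl(1+O\Bigl(\frac{t+w}{m}\Bigr)\Bigr)W_m.$$

*Proof.* Choose a uniformly random maximal chain from $\emptyset$ to $Q$, and condition on its passing through a given $X\in\mathcal L$. The remaining propositions, of which there are at least $m/3$, are added in random order. The chain can meet $\mathcal L$ again in only two ways.

- It meets a member containing $x_X$. Then $x_X$ is among the next $\lfloor2w\rfloor$ propositions added, which has probability at most $6w/m$.
- It meets one of the at most $t$ members above $X$ that omit $x_X$. Each lies strictly between $X$ and $Q$, so it is met with probability at most $1/(m-|X|)\le3/m$.

Put $\eta=(6w+3t)/m$, which is less than $1/2$. The chain passes through $X$ with probability at least $1/W_m$. So $X$ is the last member of $\mathcal L$ on the chain with probability at least $(1-\eta)/W_m$. These events are disjoint for different $X$, and hence $|\mathcal L|\le W_m/(1-\eta)$. ∎

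**Lemma 3.10.** *There is a Boolean circuit with $(1+O(\log m/\sqrt m))W_m$ inputs, one output for each $\rho\subseteq Q$, and size $2^{m+O(\sqrt m\log^{3/2}m)}$, that has the following property. For every Horn function $G$ on $Q$, there is an input word on which the outputs equal to $1$ are exactly the characteristic models of $G$.*

*Proof.* Let $\mathcal M$ be the family of characteristic models of $G$ in the band, and fix a witness for each.

• *The sieve.* It takes an integer $1\le t\le m/10$ and a family $\mathcal A\supseteq\mathcal M$ inside the band. Initially the members of $\mathcal A$ are *alive*. Scan the band in a fixed order of non-decreasing cardinality, with ties broken lexicographically. On reaching an alive set $X$, do the following.

1. If there is $x\notin X$ such that at most $t$ alive sets strictly contain $X$ and omit $x$, declare $X$ *light*.
2. Otherwise, if $X\in\mathcal M$, *record* $X$ with its witness $x$, and kill all alive sets that strictly contain $X$ and omit $x$.
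3. Otherwise do nothing.

The output $\mathcal A'$ consists of the light sets and the recorded sets.

By the definition of a witness, no model is killed, so $\mathcal M\subseteq\mathcal A'$. Each record kills more than $t$ sets, so there are at most $|\mathcal A|/t$ records. If $X\subsetneq Y$ are both light, then $Y$ was alive when $X$ was scanned. The light sets therefore satisfy the hypothesis of Lemma 3.9, and

$$|\mathcal A'|\le\Bigl(1+O\Bigl(\frac{t+w}{m}\Bigr)\Bigr)W_m+\frac{|\mathcal A|}{t}.$$

The run can be replayed from $\mathcal A$, $t$ and the records, without knowing $G$.

• *Two rounds.* First sieve the whole band with $t=\lfloor m/10\rfloor$. This makes $O(2^m/m)$ records and outputs a family $\mathcal A_1$ with $O(W_m)$ members.

Then sieve $\mathcal A_1$ with $t=\lceil\sqrt m\rceil$. This makes $O(W_m/\sqrt m)=O(2^m/m)$ records and outputs a family $\mathcal A_2$ with at most $(1+O(w/m))W_m$ members.

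• *The word.* To write the records of one round, cut the scanning order into blocks of $m$ sets. For each block, list its records and then a stop bit. A record consists of a flag bit, its position in the block and its witness. Both rounds together take

$$O(2^m\log m/m)=O(W_m\log m/\sqrt m)$$

bits. Next, for each set that is in $\mathcal A_2$ or outside the band, write one bit saying whether it is a characteristic model. Padding to a common length gives the stated number of inputs.

• *The circuit.* It has three stages.

The first stage expands the two lists into bit arrays indexed by pairs $(X,x)$. A multitape machine does this by sequential scans in time $2^mm^{O(1)}$, so a circuit of size $2^mm^{O(1)}$ does it too.

The second stage replays both rounds. The step for $X$ reads and updates only the bits of $X$ and of its supersets in the band. There are at most $(m+1)^{2w}$ such sets, and they are known in advance. So this stage has size $2^m(m+1)^{2w+O(1)}$.

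The third stage distributes the remaining bits of the word to the sets in $\mathcal A_2$ or outside the band, and outputs $0$ for all other sets. This is again a sequential scan, of circuit size $2^mm^{O(1)}$.

Since $w\log m=O(\sqrt m\log^{3/2}m)$, the size bound follows. ∎

Negations could be removed from this circuit by storing every bit together with its complement, but that would double the leading constant in Theorem 3.5. We use Berkowitz's pseudo-complements [3] instead.

**Lemma 3.11.** *Lemma 3.10 holds with a monotone circuit.*

*Proof.* Cut the word into blocks of $m$ bits, padding the last block. To each block append its number of ones in binary, followed by the bitwise complement of that numeral. The length grows by a factor $1+O(\log m/m)$.

On such words, the statement "this block has exactly $k$ ones" is a conjunction of appended bits. The complement of bit $i$ of the block equals

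$$\bigvee_{k=0}^{m}\bigl([\text{the block has exactly $k$ ones}]\wedge[\text{at least $k$ of its bits other than $i$ are }1]\bigr).$$

Threshold functions have monotone circuits of polynomial size. So all complements are computed monotonically in total size $2^mm^{O(1)}$.

Finally, push the negations of the circuit of Lemma 3.10 to its inputs, which at most doubles its size, and supply the complements just computed. ∎

We write $D$ for this monotone circuit, $B$ for its number of inputs, and $z(G)$ for the word that encodes $G$.

**Proof of Theorem 3.5.** Let $F$ be a Horn function. Define $N_x(X)=1$ iff some model contains $X$ and omits $x$, that is, iff $x\notin\langle X\rangle$. Each $N_x$ is antitone. We must build one negative DAG that computes all of them.

• *Step 1: pages.* Split $V$ into $P$ and $Q$, where

$$|P|=\ell=\lceil\sqrt n\log^2n\rceil,\qquad |Q|=m=n-\ell.$$

Write the input as $\alpha\cup\tau$, with $\alpha\subseteq P$ and $\tau\subseteq Q$. For $\sigma\subseteq P$, the *page*

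$$F_\sigma=\{\rho\subseteq Q:\sigma\cup\rho\in F\}$$

is a Horn function on $Q$. We claim:

> $(*)$ $N_x(\alpha\cup\tau)=1$ iff there are $\sigma\supseteq\alpha$ and a characteristic model $\rho\supseteq\tau$ of $F_\sigma$ with $x\notin\sigma\cup\rho$.

The condition is clearly sufficient. Conversely, take a model $\sigma\cup\rho_0$ that contains $\alpha\cup\tau$ and omits $x$. Extend $\rho_0$ to a set $\rho$ that is maximal among the models of $F_\sigma$ omitting $x$. If $x\in Q$, then $x$ is a witness of $\rho$. If $x\in P$, then $\rho$ is a maximal model of $F_\sigma$, so it equals $Q$ or vacuously has a witness. This proves $(*)$.

The negative formulas

$$r_\sigma=\bigwedge_{y\in P\setminus\sigma}\overline y,\qquad e_\rho=\bigwedge_{y\in Q\setminus\rho}\overline y$$

express $\alpha\subseteq\sigma$ and $\tau\subseteq\rho$, respectively.

• *Step 2: colours.* Call $\sigma\subseteq P$ *central* if $\bigl||\sigma|-\ell/2\bigr|\le\ell/40$. At most $2^{\ell+1}e^{-\ell/800}$ sets are not central.

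A Hamming ball of radius $\ell/10$ has at most $2^{h(1/10)\ell}\le2^{\ell/2}$ members, where $h$ is the binary entropy function. So the central sets can be coloured greedily with $q\le2^{\ell/2}$ colours in such a way that distinct sets at distance at most $\ell/10$ get different colours.

A central superset of a central $\alpha$ adds at most $\ell/20$ propositions to $\alpha$. Two such supersets are therefore at distance at most $\ell/10$. Hence:

> $(**)$ If $\alpha$ is central, then in each colour at most one $r_\sigma$ is true.

• *Step 3: the table.* For each colour $c$ and each $j\le B$ we compute

$$z_{c,j}=\bigvee\{r_\sigma:\ \sigma\text{ has colour }c\text{ and bit $j$ of }z(F_\sigma)\text{ is }1\}.$$

We use Lupanov's method [12]. Put $s=m-\lceil3\log m\rceil$. Split each colour class into groups of $s$ sets, with at most one smaller group per class. There are at most $2^\ell/s+q$ groups.

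For each group, build the disjunction of every subset of its formulas $r_\sigma$. This takes at most $s2^s\le2^m/m^2$ arcs per group. Each $z_{c,j}$ then needs one arc for each group of colour $c$. So the table has size at most

$$\Bigl(\frac{2^\ell}{s}+q\Bigr)\Bigl(B+\frac{2^m}{m^2}\Bigr). \tag{2}$$

• *Step 4: decoding.* For each colour $c$, feed $z_{c,1},\dots,z_{c,B}$ into a copy of $D$, and call its outputs $d_{c,\rho}$. These are negative formulas. Put

$$a_{c,x}=\bigvee\{r_\sigma:\ \sigma\text{ has colour }c\text{ and }x\notin\sigma\}.$$

For each non-central $\sigma$, let $g_{\sigma,x}$ be the negative formula (1) for the antitone function $\tau\mapsto N_x(\sigma\cup\tau)$. Define

$$\mu_x=\bigvee_c\Bigl(a_{c,x}\wedge\bigvee_{\rho\subseteq Q,\ x\notin\rho}(d_{c,\rho}\wedge e_\rho)\Bigr)\ \vee\bigvee_{\sigma\text{ non-central}}(r_\sigma\wedge g_{\sigma,x}).$$

*Claim A. If $\alpha$ is central, then $\mu_x(\alpha\cup\tau)=N_x(\alpha\cup\tau)$.*

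Fix a colour $c$. If no set of colour $c$ contains $\alpha$, then $a_{c,x}$ is false. Otherwise, by $(**)$, exactly one such set $\sigma$ exists, and the copy of $D$ receives exactly the word $z(F_\sigma)$. The term of colour $c$ is then true iff the condition in $(*)$ holds with this $\sigma$.

The term of a non-central $\sigma$ is true whenever the condition in $(*)$ holds with that $\sigma$. When this term is true, $N_x(\alpha\cup\tau)=1$, because $N_x$ is antitone. Claim A now follows from $(*)$.

*Claim B. For every $\alpha$, if $N_x(\alpha\cup\tau)=1$ then $\mu_x(\alpha\cup\tau)=1$.*

Take $\sigma\supseteq\alpha$ as in $(*)$, so that $N_x(\sigma\cup\tau)=1$. If $\sigma$ is non-central, its own term is true. If $\sigma$ is central, Claim A gives $\mu_x(\sigma\cup\tau)=1$. Since $\mu_x$ is negative, it is also true on $\alpha\cup\tau$.

• *Step 5: non-central inputs.* On these inputs several pages of one colour may be superposed, and $\mu_x$ may be wrongly true. We correct this by setting

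$$\nu_x=\mu_x\wedge\bigwedge_{\beta\text{ non-central}}\Bigl(g_{\beta,x}\vee\bigvee_{y\in\beta}\overline y\Bigr),$$

which is again negative.

Suppose $N_x(\alpha\cup\tau)=1$. Then $\mu_x$ is true by Claim B. If $\beta\not\subseteq\alpha$, some $\overline y$ with $y\in\beta$ is true. If $\beta\subseteq\alpha$, then $g_{\beta,x}$ is true because $N_x$ is antitone. So $\nu_x$ is true.

Suppose $N_x(\alpha\cup\tau)=0$. If $\alpha$ is central, then $\mu_x$ is false by Claim A. Otherwise the conjunct with $\beta=\alpha$ is false.

Thus $\nu_x$ computes $N_x$ on every input.

• *Step 6: size.* We have

$$B\le\Bigl(1+O\Bigl(\frac{\log n}{\sqrt n}\Bigr)\Bigr)W_m,\qquad 2^\ell W_m=(1+O(\ell/n))W_n,\qquad s=(1-O(\ell/n))\,n.$$

Since $q\le2^{\ell/2}$, the quantity (2) is at most $(1+O(\ell/n))W_n/n$. The remaining parts have the following sizes.

- The formulas $r_\sigma$, $e_\rho$, $a_{c,x}$, together with $\nu_0$ and the top of the flat formula: $O(n2^\ell+n2^m)$.
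- The copies of $D$ and the colour terms: $q\cdot2^{m+O(\sqrt n\log^{3/2}n)}\le2^{n-\ell/2+o(\ell)}$.
- Everything indexed by non-central sets: $n^{O(1)}2^ne^{-\ell/800}$.

Each is at most $2^{n-\Omega(\ell)}$, which is $O(W_n/n^2)$. As $\ell/n=O(\log^2n/\sqrt n)$, the theorem follows. ∎

## 4 Additional Size Properties of $\mathbb{H_{NC}}$

### 4.1 Clausal Formulas

**Proposition 4.1.** *Every Horn function has a Horn clausal formula with at most $(1+o(1))W_n$ clauses and $(1+o(1))nW_n/2$ literals. Some Horn function needs $W_n$ clauses and $\lfloor n/2\rfloor W_n$ literals in every equivalent clausal formula.*

*Proof.* Scan the non-models in order of non-decreasing cardinality. Whenever $X\ne V$ satisfies all clauses chosen so far, pick $x_X\in\langle X\rangle\setminus X$ and add the valid clause $X\to x_X$. If $V$ is a non-model, add the clause of all negative literals. The resulting formula defines $F$.

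A chosen body strictly containing $X$ satisfies $X\to x_X$, so it contains $x_X$. By Lemma 3.9 with $Q=V$ and $t=0$, at most $(1+o(1))W_n$ bodies lie in the band. Each of them has $(1+o(1))n/2$ propositions. The other clauses contribute $O(2^n/n^3)$ literals.

For the lower bound, let $k=\lfloor n/2\rfloor$ and let $F$ consist of the sets of cardinality below $k$. Every valid non-tautological clause has at least $k$ negative literals. Each $k$-set $X$ must falsify some clause, and the negated propositions of that clause are then exactly $X$. ∎

Passing from clauses to HNC DAGs thus reduces the worst-case size by a factor $(1+o(1))n^2/2$.

### 4.2 Sharing between Heads

**Definition 4.2.** A flat formula is *separated* if no two of the formulas $\nu_x$ share an internal node. In particular, flat trees are separated.

**Theorem 4.3.**

1. *Every Horn function has a flat tree of size $O(W_n)$.*
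2. *Some Horn function needs size $\Omega(W_n)$ in every flat tree.*
3. *Some Horn function needs size $\Omega(W_n\log n/n)$ in every separated flat DAG.*

*Proof.* • *Part 1.* Start from the clauses of Proposition 4.1. Declare each subset of $V$ a *core* independently with probability $n^{-11/4}$.

A body $X$ in the band has at least $n^3/50$ subsets of cardinality $|X|-3$. The probability that none of them is a core is at most $e^{-n^{1/4}/50}$. Assign such a core to $X$ whenever one exists. The clauses with head $x$ and assigned core $C$ together contribute to $\nu_x$ the single conjunct

$$\bigvee_{y\in C}\overline y\ \vee\ \bigwedge_X\ \bigvee_{y\in X\setminus C}\overline y,$$

where $X$ ranges over their bodies. This costs $O(1)$ per clause and $O(n)$ per pair $(x,C)$. Every remaining clause is written out at cost $O(n)$. The expected size is

$$O\bigl(W_n+2^nn^{-3/4}+n2^n(e^{-n^{1/4}/50}+n^{-4})\bigr)=O(W_n).$$

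• *Parts 2 and 3.* Let $k=\lfloor n/2\rfloor$. Form a random family $E$ by including each $(k+1)$-set independently with probability $1/n$. Let $F$ consist of:

- $V$ and the members of $E$;
- the $k$-sets that are not contained in exactly one member of $E$;
- all sets of cardinality below $k$.

A $k$-set that is the intersection of two members of $E$ belongs to $F$. It follows that $F$ is closed under intersection.

Consider any flat formula for $F$. Since $V$ is a model and $\nu_0$ is antitone, $\nu_0$ is always true. We claim that for every $k$-set $X$ and every $x\notin X$,

$$\nu_x(X)=0\iff X\cup\{x\}\text{ is the unique member of $E$ containing }X. \tag{3}$$

If $\nu_x(X)=0$, then every model containing $X$ contains $x$. So $X$ is a non-model and lies in exactly one member of $E$, which must be $X\cup\{x\}$. Conversely, the right side makes $X$ a non-model, so $\nu_y(X)=0$ for some $y\notin X$. The direction already proved forces $y=x$.

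Let $T_x$ be the table of values of $\nu_x$ on the $k$-sets omitting $x$. By (3), it depends only on $E$. It has $\binom{n-1}{k}\ge W_n/2$ entries.

Condition on the members of $E$ that omit $x$. Call an entry $X$ *free* if none of them contains $X$. Each entry is free with probability $(1-1/n)^{n-k-1}\ge1/2$. Under the conditioning, the free entries are independent, and each is $0$ with probability $1/n$. Hence the entropy of $T_x$ satisfies

$$H(T_x)\ge\frac{W_n}{4}\,h(1/n)\ge\frac{W_n\log n}{4n}.$$

For each $E$ choose a smallest formula of the kind considered, and let $S_x$ be the size of $\nu_x$. A description of $\nu_x$ determines $T_x$. The expected length of a prefix-free description of $\nu_x$ is therefore at least $H(T_x)$.

For trees this length is $O((S_x+1)\log n)$, so $\mathbb E\,S_x=\Omega(W_n/n)$. For DAGs, minimality gives $S_x\le2^{O(n)}$, so the length is $O((S_x+1)n)$ and $\mathbb E\,S_x=\Omega(W_n\log n/n^2)$.

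In both cases the $\nu_x$ have disjoint sets of arcs. Summing over the $n$ heads proves both parts. ∎

So without sharing between heads, flat formulas miss the bound of Theorem 3.5 by a factor $\Omega(\log n)$, however the bodies are chosen.

For general HNC trees, Part 1 gives the upper bound $O(W_n)$. Counting tree descriptions as in Proposition 3.6 gives the worst-case lower bound $\Omega(W_n/\log n)$.

### 4.3 Individual Functions

The words "almost every" in Corollary 3.7 cannot be replaced by "every". This follows from a theorem of Tardos [18]: some monotone functions $g_n$ of $n$ variables have circuits of polynomial size but need monotone circuits of size $2^{n^{\Omega(1)}}$.

**Proposition 4.4.** *Some Horn functions have NC DAGs of polynomial size but need HNC DAGs of size $2^{n^{\Omega(1)}}$.*

*Proof.* The function $\neg g_n$ is antitone, and hence Horn. Let $\varphi$ be an HNC DAG of size $S$ for it.

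Obtain $\varphi_0$ by replacing all positive literals with **T**. Obtain $\varphi_x$ by replacing $x$ with **F**, and replacing $\overline x$ and all other positive literals with **T**. These formulas are negative. We show that $\varphi\equiv\varphi_0\wedge\bigwedge_x\varphi_x$.

If $X$ is a model, so is each $X\setminus\{x\}$. Then $\varphi_0(X)\ge\varphi(X)=1$ and $\varphi_x(X)\ge\varphi(X\setminus\{x\})=1$.

For the converse, we claim that a node that is false on $X$ stays false when all positive literals are made true, with the possible exception of one literal $x\notin X$. This is clear for leaves. At a conjunction, apply induction to a false conjunct. At a disjunction, apply it to the only non-negative disjunct, if there is one. So $\varphi(X)=0$ makes $\varphi_0$ or some $\varphi_x$ false on $X$.

Dualizing gives a monotone circuit of size $O(nS)$ for $g_n$, and the bound on $S$ follows. ∎

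## 5 Related Work

### 5.1 Horn Functions

**Non-Clausal Form.** The class $\mathbb{H_{NC}}$, its use with DAGs and the question of non-clausal directness come from Imaz [7]. Wild [20] surveys direct bases in clausal form. To our knowledge, the worst-case DAG size of Horn functions had not been determined, with or without the Horn pattern.

**Counting.** Alekseev [1] proved that there are $2^{(1+o(1))W_n}$ Horn functions, and Pippenger [15] gave an entropy proof. So the existence of codes of length $(1+o(1))W_n$ is known. What we need from Lemmas 3.10 and 3.11 is a small monotone decoder. Our sieve follows the method of Kleitman and Winston [9], and Lemma 3.9 adapts Lubell's chain argument [11]. Representing a Horn function by its characteristic models follows Kautz, Kearns and Selman [8].

**Other Size Questions.** Horn minimization seeks a short clausal formula for one given function; see [4] for recent progress. Clausal encodings with auxiliary propositions, which are a different model from ours, are studied in [10].

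### 5.2 Circuit Synthesis

**Monotone Functions.** These results are the closest to ours. Ugol'nikov [19] and Pippenger [14] showed that monotone functions have worst-case circuit size $(1+o(1))W_n/n$ when negations are allowed. Andreev [2] obtained the same asymptotics for monotone circuits. Korshunov [6] surveys the area.

Theorem 3.5 contains Andreev's upper bound for the basis $\{\wedge,\vee\}$. Indeed, if $g\not\equiv0$ is monotone and $F=g^{-1}(0)$, then $\neg g=\bigvee_x\nu_x$. The new content is that the same size suffices for all $n$ outputs of an arbitrary closure operator. By Theorem 4.3, no construction that builds the outputs separately can achieve this.

**Techniques.** Storing compressed pages and decoding them on demand is Lupanov's principle of local coding [13], and Step 3 is his construction for systems of disjunctions [12]. Lemma 3.11 uses Berkowitz's idea [3]. Serving many look-ups at the cost of one table is in the spirit of Uhlig's mass production theorem [5], although we use a colouring so that the circuit stays monotone.

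## 6 Future Work

**Trees.** We have not determined the worst-case size of general HNC trees, which lies between $\Omega(W_n/\log n)$ and $O(W_n)$. By Theorem 4.3, reaching $o(W_n)$ would require rules whose heads are themselves compound formulas.

**Second-Order Terms.** The relative error $O(\log^2n/\sqrt n)$ in Theorem 3.5 comes mainly from the size of the decoder, and we do not expect it to be tight.

## 7 Conclusion

We asked how much space the Horn pattern costs in non-clausal form. For formulas without auxiliary propositions we proved the following.

1. Horn-NC DAGs represent every Horn function in size $(1+o(1))W_n/n$.
2. Unrestricted NC DAGs do asymptotically no better, in the worst case or for almost all Horn functions. On particular functions they can be exponentially smaller.
3. The same size suffices for direct formulas, and hence for monotone circuits computing any closure operator.
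4. In the worst case, clausal formulas need $(1+o(1))nW_n/2$ literals, flat trees need size $\Theta(W_n)$, and separated flat DAGs need size $\Omega(W_n\log n/n)$.
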